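# Replacing the Diameter in Strongly-Adaptive Online Learning: All Attainable Comparator-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutkosky (2020) gave a parameter-free learner with near-optimal dynamic regret on every interval, and asked whether the diameter of the domain in his bounds can be replaced by the size of the comparator. We determine how far this is possible, up to a universal constant. Our algorithm is a single instance of mirror descent, tuned by one radius per time scale, and it runs on any closed convex domain. With equal radii it improves each of Cutkosky's regret bounds. In particular, the path-length term loses both the diameter and all logarithms. With decreasing radii it gives interval bounds containing no diameter at all. We then prove that these tunings exhaust what can be achieved. For *any* online learner, some tuning has worst-case regret at most a constant times as large, simultaneously for every set of comparators, every interval length and every path-length, and also over the full horizon.

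## 1. Online Learning and the Role of the Diameter

In online linear optimization, a learner picks points $w_1,\dots,w_T$ from a convex set $W$, and sees a loss vector $g_t$ after each pick (Zinkevich, 2003). Convex losses reduce to this model by taking subgradients. The regret on an interval $I=[a,b]$ against comparators $\mathbf u=(u_a,\dots,u_b)$ is

$$R_I(\mathbf u)=\sum_{t\in I}\langle g_t,w_t-u_t\rangle .$$

Write $V_I=\sum_{t\in I}\|g_t\|^2$ and $P_I=\sum_{t=a}^{b-1}\|u_{t+1}-u_t\|$.

Three kinds of guarantee are widely studied. *Parameter-free* bounds on $[1,T]$ scale with the norm of the comparator (Streeter & McMahan, 2012; Cutkosky & Orabona, 2018). *Strongly-adaptive* bounds hold on all intervals (Daniely et al., 2015; Jun et al., 2017). *Dynamic* bounds let the comparator move (Zhang et al., 2018; 2020). For domains of diameter $D$, Cutkosky (2020, Theorems 6 and 7) obtained all three. His learner is parameter-free on $[1,T]$ up to an additive $\log T$, and on every interval it satisfies

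$$R_I(\mathbf u)\le\tilde O\Big(D+P_I+\sqrt{D(D+P_I)V_I}\Big).\tag{1}$$

His first open question is whether $D$ can be replaced by a dependence on the comparator's norm.

Later interval bounds refine (1) but keep $D$. Jacobsen et al. (2026) add movement costs and pay a factor $\sqrt{\log b}$ in the worst case. Xie et al. (2026) adapt to the gradient variation of smooth losses. Aggarwal (2026) obtains the rate $\sqrt{|I|(D^2\log(eT/|I|)+DP_I)}$, and gives conditions under which its logarithm is necessary. For unbounded domains, Jacobsen & Cutkosky (2022) bound the dynamic regret on $[1,T]$. They also argue that $\tilde O(\|u\|\sqrt{|I|})$ should be out of reach on all intervals. This leaves open which comparator-dependent bounds *are* within reach, and that is the question we settle.

Let $M=\max_{t\in I}\|u_t\|$ and $\Delta=\max_{t,t'\in I}\|u_t-u_{t'}\|$. Let $G_a=\max\{0,-\sum_{t<a}\langle g_t,w_t\rangle\}$ be the learner's gain before the interval. In the next two displays $\epsilon$ is a parameter, and we omit $P_I$ and logarithmic additive terms. On a bounded domain, one tuning of our algorithm gives

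$$R_I(\mathbf u)\le O\Big(\min\Big\{D\sqrt{V_I\log\tfrac{eT}{V_I}},\ \epsilon+G_a\Big\}+M\sqrt{V_I\log\big(e+\tfrac{MT}\epsilon\big)}+\sqrt{\Delta P_IV_I}\Big).$$

So the diameter is charged only up to the amount that the learner has already won. On any domain and for any $r>0$, another tuning gives, whenever $M\le r$,

$$R_I(\mathbf u)\le O\Big(r+\frac{M^2V_I}{r}+M\sqrt{V_I\log\big(e+\tfrac{MT}\epsilon\big)}+\sqrt{\Delta P_IV_I}\Big).$$

Both are cases of our main bound, Theorem 8. Theorem 12 shows that its tunings, together with the constant learners, match every learner within a universal factor, comparator by comparator.

Attainable bounds have been studied before for the full horizon (Koolen, 2013; Foster et al., 2015), for experts at several time scales (Kapralov & Panigrahy, 2011; Andoni & Panigrahy, 2013), and for intervals under the mix loss (Adamskiy et al., 2016). We know of no earlier characterization of comparator-dependent interval regret on convex domains. Two features of our bounds have full-horizon precedents. Zhang et al. (2023) adapt to the spread of the comparator. The branch $\epsilon+G_a$ alone follows, up to logarithms, from the bound of Jacobsen & Cutkosky (2022).

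## 2. Setting, Notation, and Plan

The domain $W\subseteq\mathbb R^d$ is closed and convex, and may be unbounded. The norm is Euclidean, $\|g_t\|\le1$, and $T$ is known. The algorithm is given a *center* in $W$, which we translate to the origin.

We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$. Let $L(x)=\ln(e+x)$. We will use the following facts freely, for $x\ge0$ and $y\ge1$:

$$L(xy)\le L(x)+\ln y\le yL(x),\qquad L(y)\le2+\ln y\le2y,\qquad L(x^2)\le2L(x).$$

A **tuning** consists of a center, an integer $m\ge0$ with $4^m\le T$, radii $r_0,\dots,r_m>0$, and a number $\epsilon>0$, such that

$$r_{k+1}\in\{r_k,\ r_k/2\}\qquad\text{and}\qquad\sigma:=2^m\epsilon/T\le r_m .$$

*Level* $k$ is responsible for time scale $4^k$, so higher levels are slower. Its *capacity* is $A_k=2^kr_k$. Note that $A_{k+1}\in\{A_k,2A_k\}$ and $2^m\sigma\le\min\{\epsilon,A_m\}$. A *group* is a maximal run of levels with equal capacity.

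To stay inside $W$ we use the reduction of Cutkosky (2020, Theorem 2), which refines one of Cutkosky & Orabona (2018).

**Lemma 1.** *Let $w$ be the projection of $x$ onto $W$. Put $\hat g=g$ if $\langle g,x-w\rangle\ge0$. Otherwise put $\hat g=g-\langle g,\nu\rangle\nu$, where $\nu=(x-w)/\|x-w\|$. Then $\|\hat g\|\le\|g\|$, and $\langle g,w-u\rangle\le\langle\hat g,x-u\rangle$ for all $u\in W$.*

*Proof.* The first case is immediate. In the second, $\hat g$ is the component of $g$ orthogonal to $x-w$. Hence $\langle\hat g,x-u\rangle=\langle g,w-u\rangle-\langle g,\nu\rangle\langle\nu,w-u\rangle$, and $\langle g,\nu\rangle<0\le\langle\nu,w-u\rangle$. □

### 2.1. Outline of the Argument

Our prediction is a sum of one vector per level, and level $k$ has learning rate about $2^{-k}$. Each level also has a scalar weight, which governs how quickly its vector can grow.

Several of these ingredients are borrowed. Summing across learning rates follows Cutkosky (2019) and Jacobsen & Cutkosky (2022). Separating magnitude from direction follows Cutkosky & Orabona (2018). Our second-order correction term comes from Steinhardt & Liang (2014) and Chen et al. (2021). Keeping weights above a floor goes back to Herbster & Warmuth (2001).

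The new step is to couple the levels inside one mirror descent update, so that each level inherits a fraction of the weight of the slower ones. To analyze an interval, we compare with a state whose slow levels are frozen at the learner's own values at the start of the interval. Freezing costs no Bregman divergence. A fast level must then cancel the frozen vector. If that vector is large, the fast level has inherited a large weight, and so the cancellation is cheap.

Section 3 gives the algorithm and Section 4 the freezing argument. Section 5 proves the main bound, and Section 6 proves that it is optimal.

## 3. Mirror Descent Across Time Scales

A *state* is a tuple $z=(y_k,q_k)_{k=0}^m$ with $y_k\in\mathbb R^d$ and $q_k\in\mathbb R$. Let $\mathcal Z$ be the compact convex set of states that satisfy, for every $k$,

$$\|y_k\|\le q_k,\qquad\Big\|\sum_{j\ge k}y_j\Big\|\le r_k,\qquad\sum_{j:\,A_j=A_k}2^jq_j\le2A_k.\tag{2}$$

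The prediction, the weights and the correction term of a state are the affine functions

$$x(z)=\sum_ky_k,\qquad s_k=4^{k-m}\sigma+\sum_{j\ge k}4^{k-j}q_j,\qquad\tau(z)=\sum_k2^{-k}s_k .$$

On $\mathcal Z$ we have $s_k>0$, $\|y_k\|\le s_k$, and $s_j\ge4^{j-i}s_i$ for $j\le i$. Summing geometric series gives, for every level $l$,

$$\tau(z)\le\frac{2\epsilon}T+2\sum_j2^{-j}q_j,\tag{3}$$

$$\sum_{j\le l}2^js_j\le\frac87\Big(8^{l-m}2^m\sigma+\sum_{j\le l}2^jq_j+\sum_{j>l}8^{l-j}2^jq_j\Big).\tag{4}$$

The regularizer is

$$\Psi(z)=\sum_k2^{k+1}\psi(y_k,s_k),\qquad\psi(y,s)=\frac{\|y\|^2}{2s}+s\ln s .$$

Its Bregman divergence $B_\Psi$ is the same weighted sum of the divergences

$$B_\psi\big((y,s),(y',s')\big)=\frac s2\Big\|\frac ys-\frac{y'}{s'}\Big\|^2+\mathrm{kl}(s,s'),\qquad\mathrm{kl}(s,s')=s\ln\frac s{s'}-s+s'.\tag{5}$$

In particular $\Psi$ is strictly convex on $\mathcal Z$. We will also use the inequality

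$$\mathrm{kl}(s,s')\ge s\ln(1-\xi)+s'\xi\qquad(\xi<1),\tag{6}$$

which follows by maximizing the right side over $\xi$.

> **Algorithm 1** Coupled Mirror Descent
>
> **Input:** a tuning. Set $\epsilon_0=\min\{\epsilon,r_0\}$.
>
> Let $z_1$ have $y_k=0$ and $q_k=4^{-k}\epsilon_0$ for all $k$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Play $w_t$, the projection of $x_t=x(z_t)$ onto $W$.
> 2. Receive $g_t$ and form $\hat g_t$ as in Lemma 1.
> 3. Set $z_{t+1}=\operatorname{argmin}_{z\in\mathcal Z}\ \langle\hat g_t,x(z)\rangle+\|\hat g_t\|^2\tau(z)+B_\Psi(z,z_t)$.

The state $z_1$ is in $\mathcal Z$ because $\sum_j2^jq_j\le2r_0=2A_0$. Also $\|w_t\|\le\|x_t\|\le r_0$.

The size of step 3 does not depend on $d$. Projecting each $y_k$ onto the span of $\hat g_t$ and the current vectors preserves (2) and cannot increase the objective. The step is therefore a convex program in $O(\log^2T)$ variables, specified through a Gram matrix, and we assume that it is solved exactly. We can store the vectors as combinations of $m+1$ base vectors and the recent $\hat g_t$, rebuilding the base every $m+1$ rounds. The work in $\mathbb R^d$ is then $O(d\log T)$ amortized per round, plus one projection.

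**Lemma 2.** *Let $s,s'>0$, $\|y'\|\le s'$, $\|g\|\le1$ and $0<\eta\le1/2$. Then*

$$\langle g,y'-y\rangle\le\eta^{-1}B_\psi\big((y,s),(y',s')\big)+2\eta\|g\|^2s .$$

*Proof.* Put $p=y/s$ and $p'=y'/s'$, so that $y'-y=s(p'-p)+(s'-s)p'$. For the first part, Young's inequality gives

$$s\langle g,p'-p\rangle\le\frac s{2\eta}\|p-p'\|^2+\frac{\eta s}2\|g\|^2 .$$

For the second, let $\xi=\eta\langle g,p'\rangle$. Since $|\xi|\le\eta\|g\|\le1/2$, we have $\ln(1-\xi)\ge-\xi-\xi^2$. Then (6) yields $\xi(s'-s)\le\mathrm{kl}(s,s')+\eta^2\|g\|^2s$. Divide by $\eta$ and add the two estimates. □

Apply Lemma 2 at each level with $\eta=2^{-k-1}$. This gives

$$\langle\hat g_t,x_t-x_{t+1}\rangle\le B_\Psi(z_{t+1},z_t)+\|\hat g_t\|^2\tau(z_{t+1}).$$

First-order optimality in step 3 says that, for every $z^*\in\mathcal Z$,

$$\langle\hat g_t,x_{t+1}-x(z^*)\rangle+\|\hat g_t\|^2\big(\tau(z_{t+1})-\tau(z^*)\big)\le B_\Psi(z^*,z_t)-B_\Psi(z^*,z_{t+1})-B_\Psi(z_{t+1},z_t).$$

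Adding the two inequalities, we obtain

$$\langle\hat g_t,x_t-x(z^*)\rangle\le B_\Psi(z^*,z_t)-B_\Psi(z^*,z_{t+1})+\|g_t\|^2\tau(z^*).\tag{7}$$

**Theorem 3.** *Let $z_a^*,\dots,z_b^*\in\mathcal Z$ differ only in the vector at level $i$, and let that vector have path-length $P$. Then*

$$\sum_{t\in I}\langle\hat g_t,x_t-x(z_t^*)\rangle\le B_\Psi(z_a^*,z_a)+\tau(z_a^*)V_I+2^{i+2}P .$$

*Proof.* The states $z_t^*$ share their weights, and all ratios $y/s$ in (5) lie in the unit ball. On that ball, the squared distance to a fixed point of the ball is $4$-Lipschitz. So if $v_t$ is the level-$i$ vector of $z_t^*$, then

$$B_\Psi(z_{t+1}^*,z_{t+1})-B_\Psi(z_t^*,z_{t+1})\le2^{i+2}\|v_{t+1}-v_t\|.$$

Now sum (7) over $t\in I$ with $z^*=z_t^*$. □

## 4. Freezing the Slow Levels

Fix an interval $I=[a,b]$ and any number $N\ge\max\{1,V_I\}$. In this section and the next, $y_j,q_j,s_j$ refer to the state $z_a$. For a sequence $\mathbf v$ in $\mathbb R^d$, let

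$$\hat R(\mathbf v)=\sum_{t\in I}\langle\hat g_t,x_t-v_t\rangle .$$

This is affine in $\mathbf v$. By Lemma 1, it is at least $R_I(\mathbf v)$ when $\mathbf v$ lies in $W$. The cost of freezing all levels above $l$ will be

$$E_l=\sum_{j\le l}2^js_j+N\Big(\frac\epsilon T+\sum_{j>l}2^{-j}q_j\Big).$$

**Theorem 4.** *Let $l$ be the last level of a group, and put $\bar x=\sum_{j>l}y_j$. Let $i\le l$ and $0\le\mu\le2r_i$. Suppose that $\mathbf v$ has path-length $P$, and that $\|v_t\|\le\mu$ and $\|\bar x+v_t\|\le r_i$ for all $t\in I$. Then*

$$\hat R(\bar x+\mathbf v)\lesssim E_l+2^i\mu L(\mu/s_i)+2^iP+2^{-i}\mu N .$$

*Proof.* Let $z_t^*$ agree with $z_a$ above level $l$, equal $(v_t,\mu)$ at level $i$, and vanish elsewhere. Then $x(z_t^*)=\bar x+v_t$.

We check (2). The first constraint is clear. The sum of the vectors from level $k$ onward is unchanged for $k>l$, equals $\bar x$ for $i<k\le l$, and equals $\bar x+v_t$ for $k\le i$. The radii are nonincreasing, so the second constraint holds. The third holds because groups above $l$ are copied whole and $2^i\mu\le2A_i$.

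Thus Theorem 3 applies. By (3), $\tau(z_a^*)V_I\le2E_l+2^{1-i}\mu N$.

It remains to bound $B_\Psi(z_a^*,z_a)$. Levels above $l$ contribute zero. For $j\le l$, the weights of $z_a^*$ satisfy $s_j^*\le s_j+e_j$, where $e_j=4^{j-i}\mu$ for $j\le i$ and $e_j=0$ otherwise. Moreover $e_j/s_j\le\mu/s_i$. By (5), the divergence $B_\psi$ at level $j$ is at most

$$s_j^*+s_j+s_j^*\ln\frac{s_j^*}{s_j}\le2s_j+e_j+(s_j+e_j)\ln\Big(1+\frac{e_j}{s_j}\Big)\le2s_j+3e_jL(\mu/s_i).$$

Multiply by $2^{j+1}$ and sum, using $\sum_j2^je_j\le\frac872^i\mu$. □

We will use two choices of $l$. One is $l=m$, which freezes nothing. For the other, let $k_*=\min\{m,\lfloor\log_4N\rfloor\}$, and let $l_*$ be the last level in the group of $k_*$.

**Lemma 5.** *We have $E_{l_*}\lesssim A_{k_*}+\epsilon N/T$ and $E_m\lesssim\epsilon+G_a+\epsilon N/T$.*

*Proof.* Write $l=l_*$, so that $A_l=A_{k_*}$. Capacities double from each group to the next, so (2) gives $\sum_{j\le l}2^jq_j\le4A_l$. For $j>l$ we have $2^jq_j\le2A_j\le2^{j-l+1}A_l$, and similarly $2^m\sigma\le2^{m-l}A_l$. Hence (4) gives $\sum_{j\le l}2^js_j\lesssim A_l$.

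The sum over $j>l$ in $E_l$ is empty unless $l<m$. In that case $N<4^{l+1}$, and $q_j\le2r_l$ for $j>l$. So $N\sum_{j>l}2^{-j}q_j\le8A_l$, which proves the first claim.

For the second claim, let $z^\circ$ be the all-zero state, whose weights are $s_j^\circ=4^{j-m}\sigma$. By (4) and (5), $B_\Psi(z^\circ,z_1)\le8\epsilon$. By (3), $T\tau(z^\circ)\le2\epsilon$. Sum (7) over $t<a$ and use Lemma 1 with $u=0$ to get

$$B_\Psi(z^\circ,z_a)\le10\epsilon+G_a .$$

On the other hand, (6) with $\xi=1/2$ gives $\mathrm{kl}(s_j^\circ,s_j)\ge s_j/2-s_j^\circ$. Therefore $B_\Psi(z^\circ,z_a)\ge\sum_j2^js_j-3\epsilon$, and the claim follows. □

The next lemma selects the level $i$.

**Lemma 6.** *Let $X,\lambda\ge0$, let $\kappa\ge0$ be an integer, and put $\Gamma=L(X/N)+\lambda$. Some integer $0\le i\le\kappa$ with $4^i\le N$ satisfies*

$$2^i\big(L(X4^{-i})+\lambda\big)+2^{-i}N\lesssim\sqrt{N\Gamma}+\Gamma+2^{-\kappa}N .$$

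*Proof.* When $4^i\le N$, the left side is at most $2^i\Gamma+2^i\ln(N4^{-i})+2^{-i}N$, and the middle term is at most $2\sqrt N$. If $\Gamma>N$, take $i=0$. Otherwise take the largest $i\le\kappa$ with $4^i\le N/\Gamma$. Then $2^i\Gamma\le\sqrt{N\Gamma}$, and either $i=\kappa$ or $2^{-i}N\le2\sqrt{N\Gamma}$. □

We can now bound the cost of cancelling the frozen vector. Define

$$\phi(\lambda)=\min\big\{|I|,\ \sqrt{N\lambda}+\lambda\big\},\qquad Z=\max_{0\le k\le m}Z_k,\qquad Z_k=\begin{cases}2^kr_k&\text{if }4^k\le N,\\ r_k\,\phi\big(L(4^k/N)\big)&\text{if }4^k>N.\end{cases}\tag{8}$$

The function $\phi$ is nondecreasing and subadditive. It will be important in Section 6 that $Z$ is a maximum over levels and not a sum.

**Lemma 7.** $\hat R(0)\lesssim Z+\epsilon N/T$.

*Proof.* Take $l=l_*$ and let $\rho=\|\bar x\|$. Since $A_{k_*}\le Z$, Lemma 5 gives $E_l\lesssim Z+\epsilon N/T$. Theorem 4 with $\mu=0$ gives $\hat R(\bar x)\lesssim E_l$, and so

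$$\hat R(0)\lesssim E_l+\rho|I|.\tag{9}$$

We may thus assume $\rho>0$. Then $l<m$, $N<4^{k_*+1}$ and $\rho\le r_{l+1}$.

Let $j$ be the largest level with $r_j\ge\rho/2$. Then $j>l$, so $4^j>N$. By (2), the vectors above level $j$ have a sum of norm at most $\rho/2$. Consequently $q_{l+1}+\dots+q_j\ge\rho/2$, and

$$s_i\ge4^{i-j}\rho/2\qquad\text{for every }i\le l .$$

Apply Theorem 4 with $v_t=-\bar x$ and $\mu=\rho$. For every $i\le l$ we get

$$\hat R(0)\lesssim E_l+\rho\big(2^iL(4^{j-i})+2^{-i}N\big).$$

Choose $i$ by Lemma 6 with $X=4^j$, $\lambda=0$ and $\kappa=k_*$, noting that $2^{-k_*}N\le2\sqrt N$. Together with (9), this yields $\hat R(0)\lesssim E_l+\rho\,\phi(L(4^j/N))$. The last term is at most $2Z_j$. □

## 5. Main Result

Recall that $M$ is the largest norm of the comparators on $I$, $\Delta$ is their diameter, and $G_a$ is the learner's gain before $I$. We read $\Delta\phi(P_I/\Delta)$ as zero when $\Delta=0$.

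**Theorem 8.** *Run Algorithm 1 with any tuning. Let $I=[a,b]$ be any interval, $\mathbf u$ any sequence in $W$, and $N\ge\max\{1,V_I\}$. Define $\phi$ and $Z$ by (8).*

*If $4M\le r_0$, let $\kappa$ be the largest level with $r_\kappa\ge4M$, and let $\Lambda=L\big(2^mMT/(\epsilon N)\big)$. Then*

$$R_I(\mathbf u)\lesssim\min\{Z,\ \epsilon+G_a\}+M\phi(\Lambda)+\Delta\,\phi\Big(\frac{P_I}\Delta\Big)+\Big(\frac\epsilon T+\frac M{2^\kappa}\Big)N.\tag{10}$$

*When $a=1$, this also holds with $\Lambda=L(MN/\epsilon_0)$.*

*If $4M>r_0$, then $R_I(\mathbf u)\le5M|I|$.*

*Proof.* The last claim follows from $\|w_t\|\le r_0$. For the rest, put $E=\min\{Z,\epsilon+G_a\}+\epsilon N/T$.

We first prove a bound for a single level. Let $i\le m$ satisfy $4^i\le N$, and let $\mathbf v$ be a sequence in $\mathbb R^d$ with path-length $P$ and $\|v_t\|\le\mu\le r_i$. We claim that

$$\hat R(\mathbf v)\lesssim E+2^i\mu L(\mu/s_i)+2^iP+2^{-i}\mu N.\tag{11}$$

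For the branch $\epsilon+G_a$ of the minimum, this is Theorem 4 with $l=m$, combined with Lemma 5.

For the branch $Z$, the case $\mu=0$ is Lemma 7. Otherwise let $\theta=\mu/r_i\in(0,1]$. Since $\hat R$ is affine,

$$\hat R(\mathbf v)=\theta\hat R(\mathbf v/\theta)+(1-\theta)\hat R(0).$$

Lemma 7 bounds the second term. For the first, apply Theorem 4 with $l=l_*\ge i$ to the sequence $v_t/\theta-\bar x$, whose norms are at most $2r_i$. We obtain

$$\theta\hat R(\mathbf v/\theta)\lesssim E_{l_*}+2^i\mu L(2r_i/s_i)+2^iP+2^{-i}\mu N .$$

Now $L(2r_i/s_i)\le L(\mu/s_i)+\ln(2r_i/\mu)$, and $2^i\mu\ln(2r_i/\mu)\le2A_i\le2Z$. With Lemma 5, this proves (11).

Next we choose the level. Suppose $0<\mu\le4M$, so that $\mu\le r_i$ for all $i\le\kappa$. Since $s_i\ge4^{i-m}\sigma$, we have $\mu/s_i\le4X4^{-i}$ with $X=2^mMT/\epsilon$. If $a=1$, we also have $s_i\ge4^{-i}\epsilon_0$. Then for $4^i\le N$ the same inequality holds with $X=MN^2/\epsilon_0$. In either case $L(X/N)$ is the stated value of $\Lambda$.

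Apply Lemma 6 to (11) with $\lambda=P/\mu$. We also have the direct bound $\hat R(\mathbf v)\le\hat R(0)+\mu|I|\lesssim E+\mu|I|$. Taking the better of the two and using subadditivity of $\phi$ gives

$$\hat R(\mathbf v)\lesssim E+\mu\phi(\Lambda)+\mu\phi(P/\mu)+2^{-\kappa}\mu N.\tag{12}$$

For $\mu=0$ the right side is read as $E$, and the bound follows from (11).

Finally, $\mathbf u$ is the average of two sequences. One is the constant $2u_a$, for which $\mu=2M$ and $P=0$. The other is $2(u_t-u_a)$, for which $\mu=2\Delta\le4M$ and $P=2P_I$. Average (12) over these two sequences and use $R_I(\mathbf u)\le\hat R(\mathbf u)$. □

We record two families of tunings. In both, take $m=\lfloor\log_4T\rfloor$ and $N=\max\{1,V_I\}$, and write

$$U=M\big(\sqrt{N\Lambda}+\Lambda\big)+\sqrt{\Delta P_IN}+P_I .$$

Here $\Lambda=L(MT^{3/2}/(\epsilon N))$, or alternatively $\Lambda=L(MN/\epsilon_0)$ when $a=1$.

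**Corollary 9.** *Let $W$ have diameter $D$. With $r_k=4D$ for all $k$ and any $0<\epsilon\le D\sqrt T$,*

$$R_I(\mathbf u)\lesssim\min\Big\{D\sqrt{N\,L(T/N)}+D\,L(T/N),\ \ \epsilon+G_a\Big\}+U .$$

*Proof.* We have $\sigma\le D$ and $\kappa=m$. Since $N\le T$, we get $2^{-m}N\le2\sqrt N$ and $\epsilon N/T\le\min\{\epsilon,D\sqrt N\}$. The bound on $Z$ is immediate from (8). □

To compare with Cutkosky (2020, Theorems 6 and 7), take $\epsilon=\min\{1,D\}$ and suppress $\log D$, as those statements do. Each of the three guarantees improves:

- The path-length cost $\tilde O(\sqrt{DP_IN}+P_I)$ becomes $O(\sqrt{\Delta P_IN}+P_I)$.
- The static bounds $D\sqrt N\log T$ and $D(\sqrt{|I|\log T}+\log^2T)$ are replaced by $D(\sqrt{N\log T}+\log T)$. The bound is smaller still when $M$ and $G_a$ are small.
- The additive $\log T$ in the parameter-free bound becomes $O(\epsilon)$, and that bound now covers moving comparators.

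**Corollary 10.** *Let $W$ be arbitrary, $0\le\alpha<1/2$ and $0<\epsilon\le r$. With $r_k=4r\,2^{-\lfloor(1-2\alpha)k\rfloor}$, every sequence with $M\le r$ satisfies*

$$R_I(\mathbf u)\lesssim\min\{C_\alpha rN^\alpha,\ \epsilon+G_a\}+U+(M/r)^{1/(1-2\alpha)}MN,$$

*where $C_\alpha\ge1$ depends only on $\alpha$.*

*Proof.* The tuning is valid because $\sigma\le2^{-m}r\le r_m$. If $4^k\le N$, then $Z_k\le8rN^\alpha$. If $x=4^k/N>1$, then $Z_k\le16rN^\alpha x^{\alpha-1/2}L(x)\le C_\alpha rN^\alpha$. Also $\epsilon N/T\le\epsilon\le r$.

If $\kappa=m$, then $2^{-\kappa}N\le2\sqrt N$. Otherwise $r_{\kappa+1}<4M$, which gives $2^{-\kappa}\le2(M/r)^{1/(1-2\alpha)}$. □

## 6. Optimality Against Every Learner

Fix $W$, $T$ and any deterministic learner $\mathcal A$. For a nonempty set $K\subseteq W$, an integer $1\le n\le T$ and $P\ge0$, define

$$F_{\mathcal A}(K,n,P)=\sup\big\{R_I(\mathbf u):\ |I|\le n,\ u_t\in K,\ P_I\le P\big\},$$

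where the supremum also ranges over loss sequences. Define $H_{\mathcal A}(K,P)$ in the same way with $I=[1,T]$. These are the smallest valid regret bounds for $\mathcal A$ in terms of these parameters. Expected regret of randomized learners is covered too, since with linear losses we may replace each prediction by its mean.

For single points we abbreviate $F(u,n)=F_{\mathcal A}(\{u\},n,0)$ and $H(u)=H_{\mathcal A}(\{u\},0)$. Both are nonnegative, since all losses may be zero. Cutting $[1,T]$ into $\lceil T/n\rceil$ intervals shows that

$$nH(u)/T\le2F(u,n).\tag{13}$$

Put $f_n(\lambda)=\sqrt{n\min\{n,\lambda\}}$. All our lower bounds involve just two points. Part (a) below is the usual random-sign bound. Part (b) applies the loss–regret trade-off of Streeter & McMahan (2012) and Orabona (2013) inside a suitably chosen block.

**Lemma 11.** *Let $u,v\in W$ with $\delta=\|u-v\|>0$, and let $1\le n\le T$.*

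*(a) For every integer $1\le J\le n$, some loss sequence and some comparator sequence in $\{u,v\}$ with at most $J-1$ switches give regret at least $\delta\sqrt{nJ}/32$ on $[1,n]$.*

*(b) If $\lambda\ge1$ and $H(v)\le e^{-\lambda-7}\delta T/\sqrt n$, then $F(u,n)\ge\delta f_n(\lambda)/10$. For $n=T$, the same lower bound holds for $H(u)$.*

*Proof.* We use losses $g_t=\xi_t(v-u)/\delta$ with independent uniform signs $\xi_t$. On any fixed stretch of such rounds, the regret against $v$ has mean zero. The regret against $u$ equals it plus $\delta$ times the sum of the signs.

A sum $S'$ of $n'$ signs has fourth moment at most $3n'^2$. The Paley–Zygmund inequality and symmetry therefore give

$$\Pr\big(S'\ge\sqrt{n'}/2\big)\ge3/32\ge e^{-3}.\tag{14}$$

(a) Split $[1,n]$ into $J$ pieces of length at least $n/(2J)$, and take the better of $u,v$ on each piece. By (14), the expected regret is at least $J\cdot\frac3{64}\delta\sqrt{n/(2J)}\ge\delta\sqrt{nJ}/32$.

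(b) Decreasing $\lambda$ if needed, assume $\lambda\le n$. Apply (14) to $J=\lceil\lambda/3\rceil$ pieces as above. It shows that a sum $S$ of $n$ signs satisfies

$$\Pr\big(S\ge\sqrt{n\lambda}/5\big)\ge e^{-\lambda-3}.\tag{15}$$

Mark off $\lfloor T/n\rfloor$ consecutive blocks of length $n$, starting at round 1. Let

$$\gamma=H(v)/\lfloor T/n\rfloor\le2e^{-\lambda-7}\delta\sqrt n .$$

There must be a block, and a history preceding it, such that every continuation has regret at most $\gamma$ against $v$ on that block. Otherwise we could force regret greater than $\gamma$ on each block in turn, pad with zero losses, and exceed $H(v)$.

Fix that history and use random signs on the block. Let $X$ be the regret against $v$ there. Then $\gamma-X$ is nonnegative and has mean $\gamma$. So some outcome in the event (15) has

$$-X\le\gamma e^{\lambda+3}\le\delta\sqrt n/10 .$$

For this outcome the regret against $u$ is $X+\delta S\ge\delta\sqrt{n\lambda}/10$. When $n=T$, the block is $[1,T]$. □

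**Theorem 12.** *There is a universal constant $C$ with the following property. For every $W$, $T$ and learner $\mathcal A$, there is a learner $\mathcal A'$, either constant or a tuning of Algorithm 1, such that for all $K$, $n$ and $P$,*

$$F_{\mathcal A'}(K,n,P)\le C\,F_{\mathcal A}(K,n,P)\qquad\text{and}\qquad H_{\mathcal A'}(K,P)\le C\,H_{\mathcal A}(K,P).$$

*The choice of $\mathcal A'$ depends on $\mathcal A$ only through the function $u\mapsto H(u)$.*

*Proof.* If $H$ is infinite everywhere, then so is $F$ by (13), and there is nothing to prove. Otherwise $H$ is finite and $T$-Lipschitz on $W$.

*The center.* By Lemma 11(a), $\max\{H(u),H(v)\}\ge\|u-v\|\sqrt T/32$. So $H$ has bounded sublevel sets and attains its minimum. Take a minimizer as the center, translate it to $0$, and set $\epsilon=H(0)$. Then

$$H(v)\ge\max\big\{\epsilon,\ \|v\|\sqrt T/32\big\}\qquad\text{for all }v\in W.\tag{16}$$

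*The radii.* With $\sup\emptyset=0$, define the nonincreasing sequence

$$\rho_k=\sup\big\{\|v\|:\ v\in W,\ H(v)\le e^{-9}2^{-k}\|v\|T\big\},\qquad k\ge0 .$$

If $\|u\|>\epsilon e^{T+7}$, then Lemma 11(b) with $v=0$ and $n=\lambda=T$ gives $H(u)\ge\|u\|T/10$. Hence $\rho_0\le\epsilon e^{T+7}$.

If $\rho_0=0$, let $\mathcal A'$ always play $0$. Otherwise $\epsilon>0$, and by (16), $\rho_k>0$ implies $4^k\le T$. Let $m$ be the last index with $\rho_m>0$. For $k\le m$ put

$$\tilde r_k=4\max_{j\le k}2^{j-k}\rho_j,$$

and let $r_k$ be $\tilde r_k$ rounded up to an integer power of two. Since $\tilde r_{k+1}=\max\{\tilde r_k/2,4\rho_{k+1}\}\in[\tilde r_k/2,\tilde r_k]$, we have $r_{k+1}\in\{r_k,r_k/2\}$. Any $v$ in the set defining $\rho_m$ shows that $\epsilon\le H(v)\le2^{-m}\rho_mT$. Thus $\sigma\le r_m$, and we have a valid tuning.

Now fix an interval with $|I|\le n$ and a sequence $\mathbf u$ in $K$ with $P_I\le P$. Let $u$ be a term of $\mathbf u$ with $\|u\|=M$, so that $F(u,n)\le F_{\mathcal A}(K,n,P)$.

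If $\rho_0=0$, or if $4M>r_0\ge4\rho_0$, then $H(u)\ge e^{-9}MT$. The regret of $\mathcal A'$ is then at most $5Mn\lesssim nH(u)/T$, and (13) finishes this case.

Otherwise apply Theorem 8 with $N=n$, for which $\phi\le2f_n$. We bound the terms of (10) in turn.

*The linear term.* Suppose $M>0$. Then $\rho_{\kappa+1}<M$, because either $\kappa=m$ or $4\rho_{\kappa+1}\le r_{\kappa+1}<4M$. So $H(u)\ge e^{-9}2^{-\kappa-1}MT$, and this also holds for $M=0$. By (16) and (13),

$$(\epsilon/T+2^{-\kappa}M)\,n\lesssim nH(u)/T\le2F(u,n).$$

*The path-length term.* Suppose $\Delta>0$. Apply Lemma 11(a) to two terms of $\mathbf u$ at distance $\Delta$, with $J=\min\{n,\lfloor P_I/\Delta\rfloor+1\}$. The resulting comparator sequence has path-length at most $P_I$. Hence

$$\Delta\phi(P_I/\Delta)\le2\Delta\sqrt{nJ}\lesssim F_{\mathcal A}(K,n,P).$$

*The term $Z$.* We first show that for $j\le m$ and integers $1\le n'\le4^j$,

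$$\rho_j\,f_{n'}\big(L(4^j/n')\big)\lesssim F(u,n').\tag{17}$$

Take a nonzero $v$ in the set defining $\rho_j$. One of the points $0,v$, call it $v'$, is at distance $\delta\ge\|v\|/2$ from $u$. Put $\lambda=1+\frac12\ln(4^j/n')$. Since $0$ minimizes $H$,

$$H(v')\le H(v)\le e^{-8}2^{-j}\delta T=e^{-\lambda-7}\delta T/\sqrt{n'} .$$

Lemma 11(b) gives $F(u,n')\ge\|v\|f_{n'}(\lambda)/20$. As $L(4^j/n')\le2\lambda$, taking the supremum over $v$ proves (17).

Now fix a level $k$, and choose $j\le k$ with $r_k\le8\cdot2^{j-k}\rho_j$. There are two cases.

- Suppose $4^j\le n$. We always have $Z_k\le3\cdot2^kr_k$, since $L(x)\le2x$ for $x\ge1$. So $Z_k\lesssim2^j\rho_j\lesssim F(u,4^j)\le F(u,n)$, by (17) with $n'=4^j$.
- Suppose $4^j>n$. Then $L(4^k/n)\le4^{k-j}L(4^j/n)$. So $Z_k\le16\rho_jf_n(L(4^j/n))\lesssim F(u,n)$, by (17) with $n'=n$.

Thus $Z\lesssim F(u,n)$.

*The term $M\phi(\Lambda)$.* Put $Y=MT/(\epsilon\sqrt n)$. We claim that

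$$Mf_n(L(Y))\lesssim F(u,n).\tag{18}$$

For $Y\ge e^8$, this is Lemma 11(b) with $v=0$ and $\lambda=\ln Y-7$, since $L(Y)\le10\lambda$. For $Y<e^8$, the left side is at most a constant times $M\sqrt n=Y\epsilon n/T\lesssim nH(u)/T$, and (13) applies.

Next observe that

$$\Lambda=L\Big(Y\,\frac{2^m}{\sqrt n}\Big)=L\Big(\frac M\sigma\cdot\frac{4^m}n\Big).$$

If $4^m\le n$, then $\Lambda\le L(Y)$. If $M\ge\sigma$, then $2^m/\sqrt n\le Y$, and so $\Lambda\le2L(Y)$. In both cases (18) suffices. In the remaining case $M<\sigma\le r_m$ and $4^m>n$, so $M\phi(\Lambda)\le Z_m\lesssim F(u,n)$.

This proves the first inequality of the theorem.

*The full horizon.* Take $I=[1,T]$ and $n=T$. Since $G_1=0$, the first term of (10) is at most $\epsilon\le H(u)$. The linear term, and the cases in which (10) was not used, were bounded above by a constant times $nH(u)/T=H(u)$. The lower bound for the path-length term is witnessed on $[1,T]$ itself. Finally, $4^m\le T$ gives $\Lambda\le L(Y)$, and the proof of (18) yields $H(u)$ on its right side when $n=T$. So every term is at most a constant times $H_{\mathcal A}(K,P)$. □

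Lemma 11 also shows directly why the diameter in Corollary 9 and the linear term in Corollary 10 must be present.

**Corollary 13.** *Let $\mathcal A$ be any learner.*

*(a) Suppose $W$ has diameter $D>0$ and $H(v)\le QD\sqrt T$ for all $v\in W$, where $Q\ge1$. Then for every $u\in W$ and every $n\le e^{-18}T/Q^2$,*

$$D\,f_n\Big(\ln\frac T{nQ^2}\Big)\lesssim F(u,n).$$

*(b) Suppose $F(0,n)\le rn^\alpha$ for all $n$, where $0\le\alpha<1/2$. Let $v\in W$ have norm $M\in(0,r]$, and assume $T\ge(11r/M)^{2/(1-2\alpha)}$. Then $H(v)\ge c_\alpha(M/r)^{1/(1-2\alpha)}MT$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* For (a), pick $v\in W$ at distance at least $D/2$ from $u$. Apply Lemma 11(b) with $\lambda=\frac12\ln(T/(nQ^2))-8$.

For (b), let $n=\lceil(11r/M)^{2/(1-2\alpha)}\rceil$. Then $F(0,n)<M\sqrt n/10$. So the hypothesis of Lemma 11(b) must fail for $u=0$ and $\lambda=1$, which means $H(v)>e^{-8}MT/\sqrt n$. □

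Part (a) has the same form as the lower bound of Aggarwal (2026). Here it applies to each comparator separately, including the origin.

## 7. Conclusion

We have extended the theorem of Cutkosky (2020) to arbitrary closed convex domains, sharpened each of its regret bounds, and answered its question about the diameter. The diameter can always be removed from the path-length term. In the remaining term it can be capped by the learner's earlier gain. It can also be removed outright, at a price in long-run regret against distant comparators. Theorems 8 and 12 describe every such trade-off up to a universal constant.

Our optimality statement compares worst cases for given comparator sets, interval lengths and path-lengths. It does not compare learners on individual loss sequences, and we have not optimized the constant.

Some questions remain. Is there a similar characterization when bounds may also depend on the position of the interval, or when the horizon is unknown? Does one hold for other norms? Can the small convex program in Algorithm 1 be replaced by a closed-form update that preserves Theorem 12?
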